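# Memorization without Guessing at Constant Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios and Hyndman showed that a reconfiguration network can memorize $N$ input-output pairs while fixing every point outside a union of thin tubes. Their networks get deeper as $N$ grows and as the tubes narrow. We ask whether this is necessary when consecutive units with a common centre, which together evaluate one function of one radius, count as a single block. The answer depends on the dimension $d$. If $d\ge3$ and some homeomorphism memorizes the data while moving only points of a compact subset of a given open set, then a network with 476 blocks does too. For $d\geq4$, 68 blocks suffice. These numbers do not depend on the data or on the open set, which may be arbitrarily thin and knotted. The main step shows that 113 blocks bend a straight segment arbitrarily close to any curve in $\mathbb R^3$. In the plane no constant suffices: moving a single point through a corridor of length $L$ and width $\delta$ can require order $(L/\delta)^{1/3}$ blocks.

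## 1 Introduction

A feature map that is edited to fit new data should leave the rest of the input space alone. Given distinct inputs $x_1,\dots,x_N\in\mathbb R^d$, distinct outputs $z_1,\dots,z_N\in\mathbb R^d$, and an open set $U$ in which changes are permitted, one seeks a homeomorphism $\phi$ of $\mathbb R^d$ satisfying
$$
\phi(x_n)=z_n\quad(n\le N),\qquad \phi=\mathrm{id}\ \text{ outside a compact subset of }U. \tag{M}
$$
Kratsios and Hyndman (2021) call this *memorization without guessing*. They build solutions from *reconfiguration units*, which rotate each sphere about a centre rigidly. Each input is carried to its output along a chain of balls of radius $\delta$, with a new unit and a new centre for each ball. For data of bounded diameter this takes order $N/\delta$ centres.

This suggests that guessing less costs depth. A unit can only respond to the distance from its centre, and the set that it moves spreads over whole spheres. A network that moves only a thin winding tube must either follow the tube in small steps or make large motions that cancel exactly everywhere else.

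We ask whether such cancellation can always be arranged with a bounded number of centres. More precisely, call a string of concentric units a *block*, and consider the following property.

> **(G)** There is a number $J$ such that every solvable instance of (M) in $\mathbb R^d$ is solved by a composition of $J$ blocks.

We prove that (G) holds for every $d\ge3$, with one $J$ for all these dimensions, and that it fails for $d=2$. The hardest case is $d=3$. There $U$ may be a tube tied in any knot, and the network must in effect untie it in a number of moves that does not depend on the knot.

The solvability of (M) by volume-preserving diffeomorphisms goes back to Boothby (1969). For neural ODEs, Ruiz-Balet and Zuazua (2023) interpolate $N$ points with order $N$ switches of the controls, and Álvarez-López et al. (2024) trade switches for width. These interpolation results do not prescribe the set of moved points. Teshima et al. (2020) and Berger and Turaev (2022) approximate diffeomorphisms by couplings and by shears, respectively, with no uniform bound on the number of layers. Rouhvarzi and Kratsios (2025) obtain such a bound for $d\ge5$, using flows of vector fields that depend on all $d$ variables. To our knowledge, no bound on depth that is uniform in $U$ was known for layers governed by functions of one variable. Topological obstructions such as linking numbers (Ren and Lim, 2026) rule out a task for invertible networks of every depth. Our planar obstruction instead measures the depth needed for a task that is solvable.

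### Outline of the Paper

Section 2 gives the topological background and defines blocks. Section 3 states the results, and Section 4 concludes. All proofs are in Section 5, after the references.

### Notation

Throughout, $d\ge2$. A general point of $\mathbb R^d$ is written $y=(y_1,\dots,y_d)$, and $e_1,\dots,e_d$ is the standard basis. The space of skew-symmetric $d\times d$ matrices is $\mathfrak{so}_d$. Piecewise linear functions are continuous and have finitely many pieces.

## 2 Preliminaries

### 2.1 Background

#### 2.1.1 Homeomorphisms

We give the homeomorphisms of $\mathbb R^d$ the topology of uniform convergence on compact sets. Composition and inversion are continuous in this topology (Arens, 1946). The *support* $\operatorname{supp}\phi$ is the closure of $\{y:\phi(y)\ne y\}$.

#### 2.1.2 Curves in a Punctured Plane

This material is needed only for the planar lower bound. Let $P\subset\mathbb R^2$ be finite, with $|P|\geq3$. We consider simple closed curves in $\mathbb R^2\setminus P$, up to isotopy, that enclose at least two but not all points of $P$. The least number of intersections between representatives of $\alpha$ and $\beta$ is denoted by $i(\alpha,\beta)$. We say that $\alpha$ *crosses* $\beta$ if $i(\alpha,\beta)>0$.

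A family of $|P|-2$ disjoint, non-isotopic curves is a *pants decomposition*. Every other curve crosses one of its members (Farb and Margalit, 2012).

For each curve $\xi$, the *annular distance* $d_\xi$ of Masur and Minsky (2000, Section 2.4) is a function on pairs of curves crossing $\xi$. It is symmetric, satisfies the triangle inequality, and is invariant under homeomorphisms preserving $P$ and $\xi$. We use the following two standard estimates, in which $C_0$ is an absolute constant and $D_\xi$ is the Dehn twist about $\xi$:
$$
d_\xi(\alpha,\beta)\le C_0\bigl(1+i(\alpha,\beta)\bigr),\qquad d_\xi(\alpha,D_\xi^k\alpha)\ge |k|-C_0. \tag{1}
$$

### 2.2 Reconfiguration Blocks

**Definition 2.1 (Twists and Blocks).** A *twist* with centre $c\in\mathbb R^d$ and continuous profile $R:[0,\infty)\to SO(d)$ is the map
$$
\tau(y)=c+R(\|y-c\|^2)(y-c).
$$
It is a *block* if $R(t)$ is a finite product of matrices $\exp(\lambda_i(t)X_i)$, with $\lambda_i$ piecewise linear and $X_i\in\mathfrak{so}_d$. The set of compositions of $J$ blocks is $\mathcal T_J$, and its closure in the homeomorphism group is $\overline{\mathcal T}_J$.

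A twist with profile $\exp(\max\{0,at+b\}X)$ is a single layer of Kratsios and Hyndman (2021), with the activation switched off and the bias equal to the centre. Concentric twists compose by multiplying their profiles. Hence every element of $\mathcal T_J$ is a reconfiguration network in their sense. They merge concentric units in this way in the proof of their approximation rates.

Inverses of blocks are blocks, and so are conjugates of blocks by similarities. Approximating profiles by broken geodesics shows that every twist lies in $\overline{\mathcal T}_1$. Moreover, $\overline{\mathcal T}_J$ is closed under inversion, and $\overline{\mathcal T}_J\overline{\mathcal T}_{J'}\subseteq\overline{\mathcal T}_{J+J'}$.

## 3 Main Results

### 3.1 Memorization inside a Prescribed Set

Set $J_3=476$ and $J_d=68$ for $d\ge4$.

**Theorem 3.1 (Constant Depth Suffices).** *Let $d\ge3$ and let $U\subseteq\mathbb R^d$ be open. Let $x_1,\dots,x_N$ be distinct and let $z_1,\dots,z_N$ be distinct. The following are equivalent.*

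1. *For each $n$, either $x_n=z_n$ or the two points lie in the same component of $U$.*
2. *Some homeomorphism satisfies* (M).
3. *Some $\phi\in\mathcal T_{J_d}$ satisfies* (M).

*When these hold, $\phi$ can be chosen so that it is joined to the identity by a path of maps in $\mathcal T_{J_d}$, all supported in $U$.*

Both the interpolation and the condition outside $U$ hold exactly.

Kratsios and Hyndman measure guessing by the covering number $N_\delta(K)$, which we take to be the least number of open balls of radius $\delta$ covering $K$. In this measure, networks of constant depth guess as little as any homeomorphism can.

**Corollary 3.2 (Optimal Guessing).** *Let $d\ge3$ and $\delta>0$, and let $Y$ be a finite set disjoint from the data. Consider all compactly supported homeomorphisms that fix $Y$ pointwise and send each $x_n$ to $z_n$. The minimum of $N_\delta(\operatorname{supp}\phi)$ over this class is attained in $\mathcal T_{J_d}$, by maps whose supports have arbitrarily small Lebesgue measure.*

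### 3.2 Universal Approximation of Curves

Theorem 3.1 rests on the following approximation theorem, which uses no extra coordinates and no readout map.

**Theorem 3.3 (Every Curve Is Drawn at Constant Depth).** *Let $d\ge3$, let $\gamma:[0,b]\to\mathbb R^d$ be continuous, let $e$ be a unit vector, and let $\epsilon>0$. There is $\Theta\in\mathcal T_{113}$ with*
$$
\max_{0\le t\le b}\|\Theta(te)-\gamma(t)\|<\epsilon.
$$
*If $d\ge4$, one may take $\Theta\in\mathcal T_{11}$.*

**Remark 3.4 (What Is Bounded).** These theorems bound the number of blocks. The number of units inside a block plays the role of width, and it depends on the data and on $U$. We have not optimized the constants.

### 3.3 The Planar Obstruction

The lower bound holds for a much larger class of layers. Call a homeomorphism $f$ of $\mathbb R^2$ *round* if there is a function $h$, either the distance to a point or a non-zero linear form, such that $f$ maps each non-empty set $\{h<t\}$ onto an open disc or an open half-plane.

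Twists are round, however many turns they make. So are invertible affine maps, coupling layers, and coordinatewise homeomorphisms. In particular, a block followed by an activation and a bias is a composition of two round maps.

**Theorem 3.5 (In the Plane, Not Guessing Costs Depth).** *There is $c_0>0$ with the following property. For all $L\ge\delta>0$ there is an arc $\omega\subset\mathbb R^2$ of length at most $L$, with endpoints $x\neq z$, such that every composition of $J$ round maps that sends $x$ to $z$ and fixes all points at distance at least $\delta$ from $\omega$ satisfies*
$$
J\ge c_0\,(L/\delta)^{1/3}.
$$

Thus (G) fails for $d=2$, already for one data point. Theorem 3.3 also fails for $d=2$ with any constant, since our deduction of Theorem 3.1 from it works in the plane.

## 4 Conclusion

In dimension at least three, a fixed number of sufficiently wide blocks memorizes any finite data set without guessing, subject only to the condition that every homeomorphism must satisfy. In the plane, the number of blocks must sometimes grow polynomially in $L/\delta$, whatever their width.

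We have not determined the optimal planar exponent. For one data point, a chain of local half-turns as in Kratsios and Hyndman (2021) uses $\lceil L/\delta\rceil$ blocks, so the exponent lies between $1/3$ and $1$.

## 5 Proofs

We prove Theorem 3.3 first, since Theorem 3.1 depends on it.

### 5.1 Technical Lemmas

For homeomorphisms $S$ and $T$, write $[T,S]=T^{-1}S^{-1}TS$.

**Lemma 5.1 (Supports of Commutators).**
$$
\operatorname{supp}[T,S]\subseteq\bigl(\operatorname{supp}S\cup T^{-1}(\operatorname{supp}S)\bigr)\cap\bigl(\operatorname{supp}T\cup S^{-1}(\operatorname{supp}T)\bigr).
$$

**Proof.** Write the commutator as $(T^{-1}S^{-1}T)S$ and as $T^{-1}(S^{-1}TS)$. ∎

A *slab map* moves each member of a family of parallel hyperplanes rigidly within itself. That is, for some unit vector $u$ it has the form
$$
tu+w\mapsto tu+Q(t)w+v(t)\qquad(t\in\mathbb R,\ w\in u^\perp),
$$
where $Q(t)\in SO(u^\perp)$ and $v(t)\in u^\perp$ are continuous in $t$.

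**Lemma 5.2 (Distant Centres).** *Every slab map lies in $\overline{\mathcal T}_1$.*

**Proof.** Extend $Q(t)$ so that it fixes $u$, and take the centre $c=-Cu$. For $y=tu+w$, put
$$
\tilde t=\frac{\|y-c\|^2-C^2}{2C}=t+\frac{\|y\|^2}{2C}.
$$
Consider the twist with profile
$$
\exp\!\Bigl(C^{-1}\bigl(v(\tilde t)u^\top-u\,v(\tilde t)^\top\bigr)\Bigr)\,Q(\tilde t). \tag{2}
$$
Expanding the exponential shows that it sends $y$ to $tu+Q(\tilde t)w+v(\tilde t)+O(1/C)$, uniformly on compact sets. Let $C\to\infty$. ∎

If $Q$ is the identity and $v$ is a piecewise linear multiple of a fixed vector, then (2) defines a block. This block fixes every $y$ with $v(\tilde t)=0$.

A *coupling* adds $F(y_i,y_j)$ to $y_k$, where $i,j,k$ are distinct and $F$ is continuous. The next proof uses the addressing idea of Kolmogorov (1957), with a partition of unity as in Yarotsky (2021).

**Lemma 5.3 (Couplings).** *Every coupling lies in $\overline{\mathcal T}_9$.*

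**Proof.** Suppose that it adds $F(y_1,y_2)$ to $y_3$. On $[-M,M]^2$, approximate $F$ uniformly by $\sum_i\chi_i(y_1)F(t_i,y_2)$. Here $(\chi_i)$ is a partition of unity on $[-M,M]$, each $\chi_i$ is supported in a short interval about $t_i$, and indices of equal parity have disjoint supports.

For a parity $q\in\{0,1\}$, let $\chi^q$ be the sum of the corresponding $\chi_i$. Choose a continuous function $g_q$ and a $C^1$ function $G_q$ such that, for all $i$ of parity $q$,
$$
g_q=3Mi\ \text{ on }\operatorname{supp}\chi_i,\qquad G_q'(s+3Mi)=F(t_i,s)\ \text{ for }|s|\le M.
$$
The approximating sum then equals $\sum_q\chi^q(y_1)G_q'(y_2+g_q(y_1))$. This is the uniform limit, as $\eta\to0$, of
$$
\eta^{-1}\sum_{q=0}^1\Bigl(G_q\bigl(y_2+g_q(y_1)+\eta\chi^q(y_1)\bigr)-G_q\bigl(y_2+g_q(y_1)\bigr)\Bigr).
$$
Thus $F$ is a locally uniform limit of sums of four functions of the form $G(y_2+g(y_1))$.

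To add one such function to $y_3$, add $g(y_1)$ to $y_2$, add $G(y_2)$ to $y_3$, and subtract $g(y_1)$ from $y_2$. These are three slab maps. Consecutive changes of $y_2$ merge, so the four terms take nine slab maps. Apply Lemma 5.2. ∎

**Lemma 5.4 (Small Corrections).** *Let $P\subset\mathbb R^d$ be finite and let $\epsilon>0$. Every map $f:P\to\mathbb R^d$ sufficiently close to the inclusion extends to some $E\in\mathcal T_2$ with $\sup_y\|E(y)-y\|<\epsilon$.*

**Proof.** Choose distinct centres $c_1,c_2$ such that the line through them misses $P$, and such that the points of $P$ have distinct distances from each centre. For $p\in P$, the function $\|\cdot-c_2\|$, restricted to the sphere about $c_1$ through $p$, has non-zero differential at $p$. So there is a point $p'$ with
$$
\|p'-c_1\|=\|p-c_1\|,\qquad \|p'-c_2\|=\|f(p)-c_2\|,
$$
and $p'\to p$ as $f(p)\to p$. A rotation $\exp X_{p,1}$ about $c_1$ takes $p$ to $p'$, and a rotation $\exp X_{p,2}$ about $c_2$ takes $p'$ to $f(p)$, with $X_{p,i}\to0$.

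For each $i$, fix piecewise linear functions $\lambda_{p,i}$ with disjoint compact supports, equal to $1$ near $\|p-c_i\|^2$. The two blocks with centres $c_i$ and profiles $\prod_p\exp(\lambda_{p,i}X_{p,i})$ compose to the required map. ∎

**Lemma 5.5 (Simultaneous Pushes along a Line).** *Let $V$ be an open set containing the segments $[10n-3,10n+5]e_1$ for $1\le n\le N$, and let $\epsilon>0$. There is $\varphi\in\mathcal T_8$, compactly supported in $V$, with*
$$
\|\varphi(10ne_1)-(10n+1)e_1\|<\epsilon\qquad(n\le N).
$$
*It is joined to the identity by a path of maps in $\mathcal T_8$ compactly supported in $V$.*

**Proof.** Let $\theta>0$ be small. Let $\tau$ be a block with centre $-e_2$ that rotates $e_2$ towards $e_1$. Take its angle in $[0,\theta]$, equal to $\theta$ at radii up to $3/2$ and to $0$ at radii at least $2$. Then $\tau$ is supported in the closed ball of radius $3$ about the origin and moves points by at most $2\theta$. For bounded $t$,
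$$
\tau(\theta te_1)=\theta(t+1)e_1+O(\theta^2).
$$
Put $A=\theta\operatorname{diag}(\theta^{-2},\theta^2,1,\dots,1)$. The map $A\tau A^{-1}$ has compact support within $3\theta$ of the axis $\mathbb Re_1$. It changes $y_1$ by at most $2$, and it sends $10ne_1$ to $(10n+1)e_1+O(\theta)$.

Linear shears of the plane realize every pair of singular values $(\mu,1/\mu)$. Hence $A=A'A''$, where $A'$ is a linear slab map and $A''$ is a similarity. The map $A''\tau A''^{-1}$ is a compactly supported block. Conjugating it by a block close to $A'$ gives $S\in\mathcal T_3$ with these properties:

- $\operatorname{supp}S$ is compact and lies within $4\theta$ of the axis;
- $S$ changes $y_1$ by less than $3$;
- $S(10ne_1)=(10n+1)e_1+O(\theta)$ for each $n$.

Let $\psi:\mathbb R\to[0,1]$ be piecewise linear, equal to $1$ within $1/4$ of the points $10n+1$, and supported within $1/2$ of them. Let $T$ be the block (2) approximating $y\mapsto y+10\theta\psi(y_1)e_2$. Let $K$ be the closed $1$-neighbourhood of $\operatorname{supp}S$, which is $S$-invariant. For $C$ large, $T^{\pm1}$ are within $\theta$ of their limits on $K$, and every point of $K\cap\operatorname{supp}T$ has $y_1\in\bigcup_n(10n,10n+2)$.

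Set $\varphi=[T,S]\in\mathcal T_8$. By Lemma 5.1, its support lies within $15\theta$ of the axis and has $y_1\in\bigcup_n[10n-3,10n+5]$. It therefore lies in $V$ when $\theta$ is small.

The point $TS(10ne_1)$ is at least $5\theta$ from the axis, so $S^{-1}$ fixes it. Hence $\varphi(10ne_1)=S(10ne_1)$, which gives the required estimate for small $\theta$.

The support estimates persist when $\psi$ is replaced by $s\psi$, uniformly for $s\in[0,1]$. This gives the path to the identity. ∎

### 5.2 Proof of Theorem 3.3

#### 5.2.1 Comments on the Method of Proof

A curve with an injective planar projection is a graph over that projection, so a coupling can change its height at will. This is the graph trick of Klee (1955). For $d\ge4$, a spare coordinate deals with the crossings of the projection.

For $d=3$ we remove the crossings by pushing them along the curve and off its free end. This operation is familiar from the reduction of knot diagrams to two simple arcs (Adams et al., 2011). It is sequential, because each push follows the arc produced by all earlier pushes. Our approach is to plan the pushes one after another but to place them in different horizontal planes. They can then all be performed at once.

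#### 5.2.2 The Proof

After conjugating by a rotation, assume that $e=e_d$. Put $I=[0,b]$ and $p=(\gamma_1,\gamma_2)$. By general position, we may assume that $\gamma$ is smooth and that $p$ is an immersion whose only coincidences are
$$
p(s_j)=p(t_j),\qquad s_j<t_j,\qquad t_1<\dots<t_m.
$$
We may also assume that these $2m$ parameters are distinct interior points of $I$, that $\gamma_3$ takes distinct values at them, and that the numbers $\gamma_1(t_j)$ are distinct. It suffices to find an element of $\overline{\mathcal T}_{113}$, or of $\overline{\mathcal T}_{11}$ when $d\ge4$, sending $te_d$ to $\gamma(t)$ for all $t\in I$.

We use the following observation. A continuous function on $I$ that agrees at $s_j$ and $t_j$ for every $j$ has the form $F\circ p$, with $F$ continuous on $\mathbb R^2$. Indeed, it descends to the compact set $p(I)$ and then extends by Tietze's theorem.

**The case $d\ge4$.** One slab map sends $te_d$ to $(\gamma_1(t),\dots,\gamma_{d-1}(t),t)$. A second adds $f(y_3)$ to $y_d$, where $f$ is chosen so that $f(\gamma_3(t))=\gamma_d(t)-t$ at the $2m$ special parameters. The remaining error in the last coordinate vanishes at these parameters, so one coupling removes it. By Lemmas 5.2 and 5.3, the composition lies in $\overline{\mathcal T}_{11}$.

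From now on, $d=3$.

**Step 1 - Giving Each Crossing Its Own Level.** Put $\Delta_j=\gamma_3(t_j)-\gamma_3(s_j)\neq0$. Choose a smooth positive function $\mu$ with $\mu(\gamma_1(t_j))=|\Delta_j|/j$. The map
$$
y\mapsto\bigl(y_1,\ \mu(y_1)y_2,\ y_3/\mu(y_1)\bigr)
$$
is a composition of four couplings. In order, they add $y_2$ to $y_3$, add $(\mu-1)y_3$ to $y_2$, subtract $y_2/\mu$ from $y_3$, and subtract $\mu(\mu-1)y_3$ from $y_2$.

This map changes the projection by a planar diffeomorphism, and we keep the name $p$ for the new projection. The height difference at the $j$th crossing becomes $\kappa_j=j\operatorname{sign}\Delta_j$.

Choose disjoint closed intervals $I_j\subset\operatorname{int}I$ containing none of the $s_i$. Choose closed intervals $I_j'\subset\operatorname{int}I_j$ with $t_j\in\operatorname{int}I_j'$. Write $a_j=\min I_j$. Then $s_j<a_j$, and $p$ is injective on $I_j$.

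Let $H:I\to\mathbb R$ be continuous, with
$$
H=\kappa_j\text{ on }I_j',\qquad |H|\le j\text{ on }I_j,\qquad H=0\text{ outside }\textstyle\bigcup_j\operatorname{int}I_j.
$$
Since $H(t_j)-H(s_j)=\kappa_j$, one more coupling changes the height of the curve to $H$. We obtain $W\in\overline{\mathcal T}_{45}$ with
$$
W\circ\gamma=\Gamma:=(p,H).
$$

**Step 2 - A Model Push.** Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For $\varepsilon>0$, define the planar shears
$$
S(u,w)=\bigl(u+\chi(3w/\varepsilon),\,w\bigr),\qquad T(u,w)=\bigl(u,\,w+\tfrac\varepsilon2\chi(u-\tfrac32)\bigr),
$$
and let $\Pi_\varepsilon=[T,S]$. By Lemma 5.1,
$$
\operatorname{supp}\Pi_\varepsilon\subseteq[-\tfrac12,\tfrac52]\times[-\tfrac56\varepsilon,\tfrac56\varepsilon]. \tag{3}
$$
On the line $w=0$, the map $S$ adds $1$ to $u$, and the later application of $S^{-1}$ subtracts at most $1$. If the starting point has $0\le u\le1$, then $T$ moves its image out of $\operatorname{supp}S$, so nothing is subtracted. Together with (3), this gives
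$$
\Pi_\varepsilon\bigl([0,4]\times\{0\}\bigr)\subseteq[1,4]\times[-\varepsilon,\varepsilon]. \tag{4}
$$

**Step 3 - Planning the Pushes.** We construct smooth immersions $q_0=p,q_1,\dots,q_m:I\to\mathbb R^2$. Each $q_j$ equals $p$ outside $I_1'\cup\dots\cup I_j'$ and has the following property.

> $(\ast_j)$ If $s<t$ and $q_j(s)=q_j(t)$, then $t\in\operatorname{int}I_k'$ and $s<a_k$ for some $k>j$.

Property $(\ast_0)$ holds by Step 1, and $(\ast_m)$ says that $q_m$ is injective.

Assume $(\ast_{j-1})$. Then $A_j=q_{j-1}([0,a_j])$ is an embedded arc. It meets the compact set
$$
B_j=p\Bigl([a_j,b]\setminus\bigcup_{k\ge j}\operatorname{int}I_k'\Bigr)
$$
only at its terminal point $p(a_j)$. This terminal point is not in $p(I_j')$.

Prolong $A_j$ slightly beyond its initial point. We can parametrize the result by a smooth embedding $\beta_j:[-1,4]\to\mathbb R^2$ such that
$$
\beta_j([0,4])=A_j,\qquad \beta_j([-1,4))\cap B_j=\emptyset,\qquad \beta_j([1,4])\cap p(I_j')=\emptyset.
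$$
For the last condition, make $\beta_j([1,4])$ a short terminal piece of $A_j$.

Let $\mathbf n_j$ be a unit normal along $\beta_j$, and put $\nu_j(u,w)=\beta_j(u)+w\,\mathbf n_j(u)$. Choose $\varepsilon_j>0$ so small that:

- $\nu_j$ embeds $[-1,4]\times[-\varepsilon_j,\varepsilon_j]$;
- the ribbon $\mathcal R_j=\nu_j([-1,3]\times[-\varepsilon_j,\varepsilon_j])$ misses $B_j$;
- the set $\nu_j([1,4]\times[-\varepsilon_j,\varepsilon_j])$ misses $p(I_j')$.

Let $g_j=\nu_j\Pi_{\varepsilon_j}^{-1}\nu_j^{-1}$, extended by the identity. By (3), this is a planar diffeomorphism supported in $\operatorname{int}\mathcal R_j$. By (4),
$$
g_j^{-1}(A_j)\cap p(I_j')=\emptyset. \tag{5}
$$
Define $q_j=g_j\circ p$ on $I_j'$ and $q_j=q_{j-1}$ elsewhere. The endpoints of $I_j'$ are mapped by $p$ into $B_j$, near which $g_j$ is the identity. Hence $q_j$ is a smooth immersion.

We check $(\ast_j)$. A coincidence with neither parameter in $I_j'$ is a coincidence of $q_{j-1}$, so it has the required form. There is no coincidence with both parameters in $I_j'$. It remains to consider $q_j(r)=q_j(r')$ with $r\in I_j'$ and $r'\notin I_j'$.

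By (5), we have $r'>a_j$. Suppose that $r'$ lies in no $\operatorname{int}I_k'$ with $k>j$. Then $p(r')\in B_j$ is fixed by $g_j$, so $p(r)=p(r')$. This forces $r'=s_j<a_j$, a contradiction. Thus $r'\in\operatorname{int}I_k'$ for some $k>j$, and $r<a_k$. This proves $(\ast_j)$.

**Step 4 - Performing All Pushes at Once.** We first straighten the horizontal ribbons $\mathcal R_j\times\{\kappa_j\}$ simultaneously, in three moves.

1. A slab map translates the plane $y_3=\kappa_j$ by a horizontal vector $v_j$, for each $j$. Choose the $v_j$ so that the sets $\mathcal R_j+v_j$ are disjoint.
2. A coupling adds $F(y_1,y_2)$ to $y_3$, where $F(\nu_j(u,w)+v_j)=u+10j-\kappa_j$ on the $j$th translated ribbon.
3. A slab map acts on the plane $y_3=u+10j$, for $-1\le u\le3$, by the orientation-preserving isometry taking $\beta_j(u)+v_j$ to $(0,j)$ and the direction $\mathbf n_j(u)$ to $(1,0)$. Extend this family of isometries continuously to all other heights.

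The composition $\Psi\in\overline{\mathcal T}_{11}$ satisfies
$$
\Psi\bigl(\nu_j(u,w),\kappa_j\bigr)=(w,\ j,\ u+10j)\qquad(-1\le u\le3,\ |w|\le\varepsilon_j).
$$

For $0<\eta<\frac12$, let $\hat S$ be the coupling that adds
$$
\sum_j\chi(3y_1/\varepsilon_j)\,\chi\bigl((y_2-j)/\eta\bigr)
$$
to $y_3$. Let $\hat T$ be the coupling that adds
$$
\sum_j\tfrac{\varepsilon_j}2\,\chi(y_3-10j-\tfrac32)\,\chi\bigl((y_2-j)/\eta\bigr)
$$
to $y_1$. On the plane $y_2=j$, with coordinates $u=y_3-10j$ and $w=y_1$, these are the shears of Step 2. Consequently
$$
G=\Psi^{-1}[\hat T,\hat S]^{-1}\Psi\in\overline{\mathcal T}_{11+36+11}=\overline{\mathcal T}_{58}
$$
acts as $g_j$ on $\mathcal R_j\times\{\kappa_j\}$, for every $j$ and every $\eta$.

We now choose $\eta$ so that $G$ disturbs no other part of $\Gamma$. Both couplings preserve $y_2$, so Lemma 5.1 places the support of $[\hat T,\hat S]$ in the union of the boxes
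$$
|y_1|\le\tfrac56\varepsilon_j,\qquad |y_2-j|\le\eta,\qquad -\tfrac12\le y_3-10j\le\tfrac52.
$$
As $\eta\to0$, their preimages under $\Psi$ decrease to a compact subset of
$$
Z=\bigcup_j(\operatorname{int}\mathcal R_j)\times\{\kappa_j\}.
$$

Suppose that $\Gamma(t)\in\mathcal R_j\times\{\kappa_j\}$. Since $|H|<j$ on $[0,a_j]$, we have $t>a_j$. Since $\mathcal R_j$ misses $B_j$, we have $t\in\operatorname{int}I_k'$ for some $k\geq j$. Comparing heights gives $k=j$. Therefore
$$
\Gamma^{-1}(Z)=\bigcup_j\{t\in\operatorname{int}I_j':p(t)\in\operatorname{int}\mathcal R_j\},
$$
which is open. It follows that $\Gamma(I)\setminus Z$ is compact, so $G$ fixes it pointwise when $\eta$ is small. For such $\eta$,
$$
G\circ\Gamma=(q_m,H).
$$

**Step 5 - Counting.** A slab map sends $te_3$ to $(q_m(t),t)$. Since $q_m$ is injective, a coupling then sends this curve to $(q_m(t),H(t))$. Let $\Theta_0\in\overline{\mathcal T}_{10}$ be their composition. Then
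$$
W^{-1}G^{-1}\Theta_0\in\overline{\mathcal T}_{45+58+10}=\overline{\mathcal T}_{113}
$$
sends $te_3$ to $\gamma(t)$ for every $t\in I$. ∎

### 5.3 Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** Statement 3 implies statement 2. A homeomorphism compactly supported in $U$ permutes the components of $U$. Its support meets each component in a compact set, so it fixes a point of each component and hence preserves that component. Thus statement 2 implies statement 1.

Assume statement 1. Discard the pairs lying outside $U$, since every map supported in $U$ fixes them. Put $J=113$ if $d=3$ and $J=11$ if $d\ge4$.

Suppose first that the $2N$ points $x_n,z_n$ are all distinct. Choose a continuous curve $\gamma:[0,10N+5]\to\mathbb R^d$ with
$$
\gamma(10n)=x_n,\qquad\gamma(10n+1)=z_n,\qquad\gamma([10n-3,10n+5])\subset U.
$$
Let $U_0$ be an open neighbourhood of these $N$ pieces of $\gamma$, with compact closure in $U$. Choose $\epsilon>0$ such that the closed $\epsilon$-neighbourhood of $U_0$ lies in $U$.

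By Theorem 3.3, choose $\Theta\in\mathcal T_J$ with $\Theta(te_1)$ uniformly close to $\gamma(t)$. If it is close enough, Lemma 5.5 applies to $V=\Theta^{-1}(U_0)$ and gives $\varphi\in\mathcal T_8$. The map $\Theta\varphi\Theta^{-1}$ is compactly supported in $U_0$. It sends
$$
x_n'=\Theta(10ne_1)\qquad\text{to}\qquad z_n'=\Theta\varphi(10ne_1).
$$
By choosing first $\Theta$ and then $\varphi$, we can make $x_n'$ and $z_n'$ arbitrarily close to $x_n$ and $z_n$.

Lemma 5.4 then gives $E\in\mathcal T_2$, moving every point by less than $\epsilon$, with $E(x_n)=x_n'$ and $E(z_n)=z_n'$. The map
$$
\phi=E^{-1}\Theta\,\varphi\,\Theta^{-1}E\in\mathcal T_{2J+12}
$$
sends $x_n$ to $z_n$ and has compact support in $E^{-1}(U_0)\subset U$. Conjugating the path from Lemma 5.5 joins $\phi$ to the identity as required.

In general, choose distinct points $w_n$, different from all the data, with $w_n$ in the component of $U$ containing $x_n$. Apply the case just proved to the pairs $(x_n,w_n)$ and then to the pairs $(w_n,z_n)$. This uses $4J+24$ blocks, which is $476$ for $d=3$ and $68$ for $d\ge4$. ∎

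**Proof of Corollary 3.2.** The class is non-empty by Theorem 3.1, so the minimum exists. Cover the support of a minimizer by the least possible number of open balls of radius $\delta$, and let $U_1$ be their union. By Theorem 3.1, each pair with $x_n\ne z_n$ lies in one component of $U_1$. Join each such pair by a polygonal path in $U_1\setminus Y$. Now apply Theorem 3.1 to an open neighbourhood $U\subseteq U_1\setminus Y$ of these paths with arbitrarily small measure. ∎

### 5.4 Proof of Theorem 3.5

The corridor passes through $k$ double spirals of $k$ turns each. We show that one round map can do an unbounded amount of winding for at most one of these spirals.

Round maps remain round under conjugation by similarities. It therefore suffices to construct, for each $k\ge2$, an arc of length $O(k^3)$ that forces
$$
J\ge\min\Bigl\{k,\ \frac{k-14C_0}{3C_0}\Bigr\} \tag{6}
$$
when $\delta=1/10$. Bounded values of $L/\delta$ are covered by the trivial bound $J\ge1$.

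**Step 1 - The Corridor.** Put $o_i=((2k+6)i,0)$, $x=o_0$ and $z=o_{k+1}$. Let $\omega_0$ be the segment from $x$ to $z$. For $1\le i\le k$, let $\Lambda_i$ rotate the circle of radius $r$ about $o_i$ by the angle $2\pi r$ when $2\le r\le k+2$, and let it fix all other points. The $\Lambda_i$ have disjoint supports. Set
$$
\Lambda=\Lambda_1\cdots\Lambda_k,\qquad\omega=\Lambda(\omega_0).
$$
Each spiral has length $O(k^2)$, so $\omega$ has length $O(k^3)$.

Put $p_i^\pm=o_i\pm e_2$ for $1\le i\le k$. Let $\Omega$ be the plane with the closed vertical rays going up from each $p_i^+$ and down from each $p_i^-$ removed. It is a simply connected domain containing $\omega_0$.

We claim that the closed $\frac1{10}$-neighbourhood of $\omega$ lies in $\Lambda(\Omega)$. Consider a closed disc of radius $\frac1{10}$ centred on the $\Lambda$-image of a ray at $p_i^\pm$. It misses the supports of the other $\Lambda_l$ and stays at distance at least $\frac9{10}$ from $o_i$. On this disc, the angle $\arg(\Lambda_i^{-1}(y)-o_i)$ is Lipschitz with constant at most $2\pi+\frac{10}9<8$. It equals $\pm\pi/2$ at the centre, so it is never a multiple of $\pi$. Hence the disc misses $\omega$, which proves the claim.

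**Step 2 - The Isotopy Class of a Solution.** Let $\phi=f_J\circ\dots\circ f_1$ be as in the theorem, and write $\phi_j=f_j\circ\dots\circ f_1$, with $\phi_0=\mathrm{id}$. Let $\rho$ push $x$ to $z$ along $\omega_0$, with support in a thin neighbourhood of $\omega_0$.

By Step 1, the map $\Lambda^{-1}\phi\Lambda\rho^{-1}$ is compactly supported in $\Omega$, and it fixes $z$. Since $\Omega$ is homeomorphic to the plane, Alexander's trick gives an isotopy from this map to the identity that fixes $z$ and is supported in a compact subset of $\Omega$. Thus $\phi$ is isotopic to $\Lambda\rho\Lambda^{-1}$ relative to $x$ and to a neighbourhood of the points $p_i^\pm$.

Let $h_j$ be a function witnessing that $f_j$ is round. The level sets of $h_j\circ\phi_{j-1}$ are closed and nowhere dense. We may therefore move the $p_i^\pm$ slightly, one at a time and within that neighbourhood, so that each of these $J$ functions is injective on
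$$
P=\{x,p_1^\pm,\dots,p_k^\pm\}.
$$
All curves below lie in $\mathbb R^2\setminus P$. Let $\xi_i$ be the circle of radius $2$ about $o_i$. It encloses exactly the two points $p_i^\pm$, and $\Lambda_i$ is isotopic to $D_{\xi_i}^{\pm k}$.

**Step 3 - An Upper Bound for One Annular Distance.** Call a curve $\alpha$ *$j$-circular* if $\phi_j(\alpha)$ is isotopic to a Euclidean circle in $\mathbb R^2\setminus\phi_j(P)$. Two $j$-circular curves have intersection number at most $2$.

Fix $j\ge1$, and order $\phi_{j-1}(P)$ by the values of $h_j$. For $2\le q<|P|$, choose a sublevel set of $h_j$ containing exactly the first $q$ points. Inside it, choose a circle enclosing these points. The circles can be taken nested, so they form a pants decomposition.

The image of each circle under $f_j$ lies in a disc or half-plane and encloses all the marked points of that disc or half-plane. It is therefore isotopic to a circle. Pulling the circles back by $\phi_{j-1}$ gives a pants decomposition of $\mathbb R^2\setminus P$ whose curves are both $(j-1)$-circular and $j$-circular.

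Only one curve of this decomposition encloses exactly two points. Hence all but at most one of $\xi_1,\dots,\xi_k$ cross a curve of the decomposition.

If $J\ge k$, then (6) holds. Otherwise there is an index $i$ such that, for every $1\le j\le J$, the curve $\xi=\xi_i$ is crossed by a curve $\alpha_j$ that is both $(j-1)$-circular and $j$-circular. We add a curve at each end of this sequence.

Let $\alpha_0$ be a large circle in $\{y_2>\frac12\}$ enclosing all the $p_l^+$. It is $0$-circular. It crosses $\xi$, because the two curves enclose sets of marked points that overlap while neither contains the other.

Let $\alpha_{J+1}=\phi^{-1}(\xi)$, which is $J$-circular. By Step 2, it is isotopic to $\Lambda(\xi')$, where $\xi'=\rho^{-1}(\xi)$. The curve $\xi'$ bounds a thin neighbourhood of an arc that starts at $p_i^+$, runs just above $\omega_0$ to the left of $x$, and returns just below $\omega_0$ to $p_i^-$. This arc and the segment $[p_i^-,p_i^+]$ together wind once around $x$, so $\xi'$ is not isotopic to $\xi$. Disjoint curves enclosing the same marked points are isotopic. Thus $\xi'$ crosses $\xi$, and so does $\Lambda(\xi')$.

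Consecutive curves in $\alpha_0,\dots,\alpha_{J+1}$ have intersection number at most $2$. By (1) and the triangle inequality,
$$
d_\xi\bigl(\alpha_0,\Lambda(\xi')\bigr)\le3C_0(J+1). \tag{7}
$$

**Step 4 - A Lower Bound for the Same Distance.** Join $p_i^+$ to $x$ by an arc that goes straight up above all the spirals, then left, and then straight down to $x$. Let $\zeta$ be the boundary of a thin neighbourhood of this arc. Then $\zeta$ crosses $\xi$ and misses the supports of all $\Lambda_l$ with $l\ne i$. Hence $\Lambda(\zeta)$ is isotopic to $D_\xi^{\pm k}\zeta$.

The arc meets a sufficiently large representative of $\alpha_0$ once, so $i(\zeta,\alpha_0)\le2$. It shares one endpoint and one crossing with the arc describing $\xi'$, so $i(\zeta,\xi')\le2+4=6$. Using (1), (7) and the invariance of $d_\xi$ under $\Lambda$, we obtain
$$
\begin{aligned}
k-C_0&\le d_\xi\bigl(\zeta,\Lambda(\zeta)\bigr)\\
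&\le d_\xi(\zeta,\alpha_0)+d_\xi\bigl(\alpha_0,\Lambda(\xi')\bigr)+d_\xi(\xi',\zeta)\\
&\le3C_0+3C_0(J+1)+7C_0.
\end{aligned}
$$
This gives (6) and completes the proof. ∎
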